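# EXACT CONVEX PROGRAM AND DETERMINISTIC DECOMPOSITION FOR TRANSIENT MARKOV DECISION PROCESSES WITH BOREL SPACES AND VARYING DISCOUNT FACTORS

Claude

*Autonomous unpublished manuscript*

This paper studies constrained discrete-time Markov decision processes (DTMDPs) on Borel spaces whose measurable discount factor need not be bounded away from one. In such models the balance equation can have solutions that belong to no policy, and an occupation measure need not belong to any randomized stationary policy. We give a necessary and sufficient condition for a measure with σ-finite state marginal to be an occupation measure. We then prove that in a transient model, in particular for every state-dependent discount factor with values in $[0,1)$, each occupation measure is exactly a mixture of occupation measures of deterministic stationary policies. No continuity, compactness or drift condition is used. For transient models this gives an exact convex program and a sufficient class of policies under arbitrarily many constraints.

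Keywords: constrained Markov decision processes, occupation measures, phantom solutions, varying discount factors, transient models, mixtures of policies

Classification: 90C40, 60J05

## 1. INTRODUCTION

This paper asks which measures are occupation measures of a DTMDP with Borel spaces and varying discount factors, and which policies are needed to generate them. The convex analytic approach to constrained problems [1, 2] rests on these two questions.

For varying discount factors, the approach was developed by Zhang [21] in the continuous case and by Wu and Tang [19] in the measurable case. The model of [19] admits any measurable $\alpha:S\to[0,1)$, but its results require $\sup_x\alpha(x)<1$. Under that bound and their other standing assumptions, [19, Theorem 3.4] shows that the occupation measures are the solutions of a balance equation with a mass bound, and that each of them belongs to a randomized stationary policy.

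Without the uniform bound, occupation measures can have infinite mass and both conclusions fail. The two failures are known from undiscounted problems. Feinberg and Sonin [12] constructed transient policies whose occupation measures belong to no stationary policy. Also, the balance equation has *phantom* solutions, which belong to no policy at all. Dufour and Genadot [5] name phantoms as one of the two main difficulties of the total reward criterion. They are usually made harmless by assuming nonnegative costs [1, 6], or by conditions under which the control problem and a relaxed program have the same value [5]. For absorbing models, where all occupation measures are finite, Dufour and Prieto-Rumeau [7] characterized the occupation measures under continuity-compactness conditions.

Decompositions into deterministic *Markov* policies are classical; see [10]. For deterministic *stationary* policies, Feinberg and Rothblum [11] gave conditions for splitting a stationary policy and treated absorbing models. Piunovskiy and Zhang [15] proved that the extreme finite occupation measures come from deterministic stationary policies. They obtained optimal finite mixtures for nonnegative costs that exclude infinite occupation measures. Finitely many criteria in uniformly absorbing models are treated in [8]. We know of no earlier characterization or decomposition theorem for occupation measures of infinite mass in general transient models, even on countable spaces.

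We prove both. Theorem 3.6 characterizes the occupation measures with σ-finite state marginal in every Borel model with discount factor in $[0,1]$. Theorem 3.10, the main result, states that if all policies have σ-finite state occupation measures, then every policy $\pi$ satisfies
$$\mu^\pi=\int_0^1\mu^{f_\theta}\,d\theta$$
for a measurable family of deterministic stationary policies $f_\theta$. One random draw at time zero thus replaces all memory and all later randomization, even where randomized stationary policies cannot do so.

Several ideas are borrowed. Testing against excessive functions follows Rost's theorem on stopping distributions [16]. Obtaining a representing measure from a martingale follows Edgar [9]. Fixing good actions on a suitably chosen set is related to Ornstein's method [14]. The decomposition is analogous to Smirnov's decomposition of currents into curves [17]. The new difficulty is that a martingale of occupation measures might converge to a phantom, and Proposition 3.9 is the step that prevents this.

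Section 2 describes the model. Section 3 contains the tools, the two theorems and their consequences for the constrained problem. Section 4 gives examples, and Section 5 concludes.

## 2. THE CONSTRAINED MODEL

The model is
$$\mathcal M:=\{S,A,A(x),Q(dy|x,a),\alpha(x,a),c^0,(c^l,d^l,\ l\in I),\gamma\}.$$
Here $S$ and $A$ are Borel spaces, and $K:=\{(x,a):a\in A(x)\}$ is a Borel set. A *selector* is a Borel map $f:S\to A$ whose graph lies in $K$; we suppose that one exists. The transition law $Q$ is a stochastic kernel on $S$ given $K$. The discount factor $\alpha:K\to[0,1]$ and the real-valued costs $c^0,c^l$ are Borel. The index set $I$ is arbitrary, the bounds $d^l$ are real, and $\gamma$ is the initial distribution.

Put $P(dy|x,a):=\alpha(x,a)Q(dy|x,a)$. For a measure $\mu$ on $K$, we write $\hat\mu$ for its marginal on $S$, $\mu(g)$ for $\int g\,d\mu$, and $\mu P$ for $\int P(\cdot|x,a)\,d\mu$. Functions on $S$ are also viewed as functions on $K$, and $Pu(x,a):=\int u(y)P(dy|x,a)$. The measure $\rho(dx)\sigma(da|x)$ is written $\rho\circ\sigma$.

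**Definition 2.1.** Let $\Pi$ be the set of randomized history-dependent policies. The *occupation measure* of $\pi\in\Pi$ is
$$\mu^\pi(E):=E^\pi_\gamma\Big[\sum_{n=0}^\infty\prod_{k=0}^{n-1}\alpha(x_k,a_k)\,1_E(x_n,a_n)\Big],\qquad E\in\mathcal B(K).$$
Let $\mathcal D:=\{\mu^\pi:\pi\in\Pi\}$. Selectors are identified with deterministic stationary policies.

**Definition 2.2.** A *stationary lottery* is a Borel map $(\theta,x)\mapsto f_\theta(x)$ on $[0,1]\times S$ such that every $f_\theta$ is a selector. The controller draws $\theta$ uniformly, independently of $x_0$, and uses $f_\theta$ forever. The occupation measure of the lottery is $\int_0^1\mu^{f_\theta}d\theta$.

The criteria are $V^l(\pi):=\mu^\pi(c^l)$, with the convention $\infty-\infty:=+\infty$. The constrained optimality problem is
$$\text{COP}:\quad\text{minimize }V^0(\pi)\ \text{ subject to }\ V^l(\pi)\le d^l,\ l\in I.$$

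**Assumption 2.3 (transience).** For every $\pi\in\Pi$, the measure $\hat\mu^\pi$ is σ-finite.

**Remark 2.4.** (a) Suppose that there is a Borel function $w:S\to(0,1]$ with
$$\alpha(x,a)\le1-w(x)\quad\text{on }K.\tag{1}$$
Then $w\le1-P1$, and telescoping gives $\mu^\pi(w)\le1$. Hence Assumption 2.3 holds. This covers every state-dependent $\alpha:S\to[0,1)$, with $w=1-\alpha$.

(b) Assumption 2.3 also covers undiscounted absorbing and transient models, on setting $\alpha=0$ on the absorbing set and $\alpha=1$ elsewhere. It is imposed only where stated.

## 3. MAIN STATEMENTS

### 3.1. Flows and prices

**Definition 3.1.** Let $\rho$ be a finite measure on $S$.

A *flow from* $\rho$ is a sequence $(m_n)_{n\ge0}$ of measures on $K$ with $\hat m_0=\rho$ and $\hat m_{n+1}=m_nP$. Let $\mathcal O(\rho)$ be the set of sums $\sum_nm_n$ of such flows, and let $\mathcal O:=\bigcup_\rho\mathcal O(\rho)$.

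A *stopped flow from* $\rho$ is an eventually zero sequence with $\hat m_0\le\rho$ and $\hat m_{n+1}\le m_nP$. We denote it, and also its sum, by $m$. Its *exit measure* is
$$\rho+mP-\hat m=(\rho-\hat m_0)+\sum_{n\ge1}(m_{n-1}P-\hat m_n).\tag{2}$$

Disintegration gives kernels $\sigma_n$ with $m_0=\rho\circ\sigma_0$ and $m_n=(m_{n-1}P)\circ\sigma_n$. They are stochastic for a flow and substochastic for a stopped flow.

**Lemma 3.2.**

(a) $\mathcal D=\mathcal O(\gamma)$. This set is closed under countable convex combinations and contains the occupation measures of stationary lotteries.

(b) $\mathcal O(\rho_1+\rho_2)=\mathcal O(\rho_1)+\mathcal O(\rho_2)$, and $\mathcal O(t\rho)=t\mathcal O(\rho)$ for $t\ge0$.

(c) Let $m$ be a stopped flow from $\rho$ with exit measure $\rho'$. If $\tau\in\mathcal O(\rho')$, then $m+\tau\in\mathcal O(\rho)$. If $m'$ is a stopped flow from $\rho'$, then $m+m'$ is the sum of a stopped flow from $\rho$ that dominates $m$ term by term.

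*Proof.* (a) The terms in Definition 2.1 form a flow. Conversely, a flow is generated by the Markov policy $(\sigma_n)$, as in [4]. Mixtures of flows are flows.

(b) Flows can be added and scaled. To split a flow, run its kernels from $\rho_1$ and from $\rho_2$.

(c) For each $n\ge0$, run the kernels of $\tau$, or of $m'$, from the $n$th piece in (2), starting at time $n$. Add the results to $(m_n)$. □

For the rest of this subsection, $\gamma$ may be any finite measure. Fix a measure $\mu=\hat\mu\circ\varphi$ on $K$ with σ-finite marginal such that
$$\hat\mu=\gamma+\mu P.\tag{3}$$
Then $\gamma\ll\hat\mu$, and $m\ll\mu$ implies $mP\ll\hat\mu$.

An *exhaustion* is an increasing sequence of Borel sets $K_j\subset K$ of finite $\mu$-measure whose union carries $\mu$. Given an exhaustion, a measure $m$ is *tame* if $m\le j\mu|_{K_j}$ for some $j$. A stopped flow is tame if its sum is tame.

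**Lemma 3.3.** Let $(t_n)$ be a flow or a stopped flow from $\rho$, with sum $\tau\ll\mu$. There are tame stopped flows $m^k$ from $\rho$ with $m^k_n\uparrow t_n$ for every $n$. In the case of a flow, one can also arrange that $\tau-m^k\in\mathcal O$.

*Proof.* Let $\sigma_n$ be the kernels of $(t_n)$. Put
$$m^k_0:=t_0\wedge k\mu|_{K_k},\qquad m^k_n:=\big((m^k_{n-1}P)\circ\sigma_n\big)\wedge k\mu|_{K_k}\quad(0<n<k),$$
and $m_n^k:=0$ for $n\ge k$. Monotone convergence and induction on $n$ give $m^k_n\uparrow t_n$.

For a flow, take the measure discarded at time $n\le k$ and continue it with $\sigma_{n+1},\sigma_{n+2},\dots$. This gives $k+1$ flows whose sums add up to $\tau-m^k$. □

**Lemma 3.4.** Let $r$ be an additive map from the tame measures to $[0,\infty)$. There are an exhaustion $K_j'\subset K_j$ and a Borel function $p:K\to[0,\infty)$ such that $r(m)=m(p)$ whenever $m$ is tame for $(K_j')$.

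*Proof.* The map $r$ is monotone, and therefore positively homogeneous. The set function $E\mapsto r(\mu|_E)$ is bounded and finitely additive on $\mathcal B(K_j)$.

By the Yosida–Hewitt theorems [20, Section 1], such a set function is the sum of a countably additive part and a purely finitely additive part. The latter is carried by sets of arbitrarily small measure, for any given finite measure. So there is $N_j\subset K_j$ with $\mu(N_j)<2^{-j}$ such that our set function is countably additive on $K_j\setminus N_j$.

The sets $K'_j:=K_j\setminus\bigcup_{i\ge j}N_i$ form an exhaustion. The Radon–Nikodym theorem gives consistent densities on them, and these define $p$. Uniform approximation of $dm/d\mu$ by simple functions gives $r(m)=m(p)$. □

**Lemma 3.5.** Let $w:S\to(0,1]$ and $b:K\to\mathbb R$ be Borel, with $b$ bounded above. Put
$$Tu(x):=\max\Big\{0,\ \operatorname*{ess\,sup}_{a}\,(b+Pu)(x,a)\Big\},\qquad U_0:=0,\qquad U_n:=1_{\{w\ge1/n\}}\,TU_{n-1},$$
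where the essential supremum refers to $\varphi(\cdot|x)$. Then the $U_n$ are bounded Borel functions, $U_n\le TU_n$, and $U_n\uparrow U$, where $U\ge b+PU$ $\mu$-a.e. For any exhaustion,
$$\gamma(U)\le\sup\{m(b):m\text{ is a tame stopped flow from }\gamma\}.$$

*Proof.* The operator $T$ is monotone and preserves bounded Borel functions. By induction, $U_n\le U_{n+1}\le TU_n$. For fixed $x$ and large $n$, we have $U(x)\ge(b+PU_n)(x,a)$ for $\varphi(\cdot|x)$-a.e. $a$. Monotone convergence gives $U\ge b+PU$ $\mu$-a.e.

Fix $N$ and $\varepsilon>0$. At time $n\le N$ in state $x$, stop if $U_{N-n}(x)=0$. Otherwise use $\varphi(\cdot|x)$ conditioned on the set
$$\{a:(b+PU_{N-n-1})(x,a)\ge U_{N-n}(x)-\varepsilon\},$$
which has positive probability. This defines a stopped flow $m\ll\mu$, carried by a set on which $b$ is bounded. Telescoping gives $m(b)\ge\gamma(U_N)-N\varepsilon\gamma(S)$. Apply Lemma 3.3, let $\varepsilon\downarrow0$, and then let $N\to\infty$. □

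### 3.2. Characterization of occupation measures

The next theorem does not need Assumption 2.3.

**Theorem 3.6.** A measure $\mu$ on $K$ with σ-finite marginal belongs to $\mathcal D$ if and only if the following conditions hold.

(C1) $\hat\mu=\gamma+\mu P$.

(C2) For every bounded Borel $u\ge0$ on $S$ with $\mu((Pu-u)^+)<\infty$,
$$\mu(u-Pu)\le\gamma(u).$$

(C3) If $B\in\mathcal B(S)$, $\gamma(B^c)=0$, and $P(B^c|x,a)=0$ for $\mu$-a.e. $(x,a)$ with $x\in B$, then $\hat\mu(B^c)=0$.

Under (1), condition (C2) implies both (C3) and the σ-finiteness of $\hat\mu$.

*Proof.* Let $\mu$ be the sum of a flow $(m_n)$ from $\gamma$. Summation gives (C1). For (C2), let $N\to\infty$ in
$$\sum_{n<N}m_n(u-Pu)=\gamma(u)-\hat m_N(u)\le\gamma(u).$$
For (C3), induction gives $\hat m_n(B^c)=0$ for all $n$.

Conversely, suppose that (C1)–(C3) hold. We allow any finite $\gamma$. Choose a Borel $w:S\to(0,1]$ with $\mu(w)<\infty$.

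*Step 1.* We show that
$$s:=\sup\{m(w):m\text{ is a stopped flow from }\gamma,\ m\le\mu\}$$
equals $\mu(w)$.

The stopped flows from $\gamma$ with bounded density $h_m:=dm/d\mu$ form a convex set. The constraint $h_m\le1$ in $L^\infty(\mu)$ has the Slater point $m=0$. By the Lagrange multiplier theorem [13, Section 8.3], there is a positive linear functional $\Lambda$ on $L^\infty(\mu)$ with
$$m(w)+\Lambda(1-h_m)\le s$$
for all these $m$.

Lemma 3.4 gives an exhaustion and a function $p\ge0$ with $\Lambda(h_m)=m(p)$ for tame $m$. In particular, $\mu(p)=\lim_j\Lambda(1_{K_j})\le\Lambda(1)$. Hence $m(w-p)\le s-\mu(p)$ for all tame stopped flows from $\gamma$. Lemma 3.5 with $b=w-p$ gives $U\ge0$ with
$$U\ge w-p+PU\quad\mu\text{-a.e.},\qquad\gamma(U)\le s-\mu(p).$$

By (C3) with $B=\{U<\infty\}$, both $U$ and $PU$ are finite $\mu$-a.e. Put $u_k:=U\wedge k$. Since $Pu_k\le(PU)\wedge k$, we have $u_k-Pu_k\ge-p$ $\mu$-a.e. Fatou's lemma and (C2) yield
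$$\mu(w-p)\le\mu(U-PU)\le\liminf_k\mu(u_k-Pu_k)\le\gamma(U)\le s-\mu(p).$$
Thus $s=\mu(w)$.

*Step 2.* Take a stopped flow from Step 1 with $w$-integral at least $\mu(w)/2$, and halve it. This gives a stopped flow $m\le\mu/2$ with $m(w)\ge\mu(w)/4$, whose exit measure satisfies $\gamma'\ge\gamma/2$. Put $\mu':=\mu-m$.

The pair $(\mu',\gamma')$ satisfies (C1), by (2). Since $\mu/2\le\mu'\le\mu$, it has the same test functions in (C2) as $(\mu,\gamma)$. For these functions $m(u-Pu)=\gamma(u)-\gamma'(u)$, so (C2) is preserved. Condition (C3) is preserved because $\mu'$ is equivalent to $\mu$ and $\gamma'\ge\gamma/2$.

We may therefore repeat the construction. By Lemma 3.2(c), we get termwise increasing stopped flows $m^k\le\mu$ from $\gamma$ with $(\mu-m^k)(w)\le(3/4)^k\mu(w)$. Their termwise limits satisfy
$$\sum_nm_n=\mu,\qquad\hat m_0\le\gamma,\qquad\hat m_{n+1}\le m_nP.$$
The sum of these inequalities is $\hat\mu\le\gamma+\mu P$. By (C1) and σ-finiteness, each of them is an equality. So $(m_n)$ is a flow, and $\mu\in\mathcal D$.

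Finally, suppose that (1) and (C2) hold. Taking $u=1$ gives $\mu(w)\le1$. For $B$ as in (C3), taking $u=1_{B^c}$ gives $\hat\mu(w1_{B^c})=0$. □

**Remark 3.7.** If $\mu$ is finite, then (C1) implies (C2) with equality. This recovers [19, Theorem 3.4(c)], and explains why (C2) does not appear in the absorbing case [7]. For a policy, the slack in (C2) is $\lim_n\hat m_n(u)$. So (C2) says that mass may be lost at infinity, but no test function may detect a net gain from infinity.

### 3.3. Decomposition into deterministic stationary policies

We assume (1) until Theorem 3.10. Telescoping gives
$$\tau(w)\le\rho(S)\tag{4}$$
for every $\tau\in\mathcal O(\rho)$, and likewise for stopped flows from $\rho$. In particular, $\tau\in\mathcal O$ determines its initial measure $\partial\tau$ through $\hat\tau=\partial\tau+\tau P$. Differences of elements of $\mathcal O$ are understood as finite signed measures after multiplication by $w$.

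By a Borel isomorphism, we regard $A$ as a Borel subset of $[0,1]$. Let $\mathcal H$ be the set of functions
$$g(x,a)=|w+PW-W|(x,a)+w(x)\,|a-h(x)|,$$
where $h:S\to[0,1]$ and $W$ are Borel and $0\le W\le Cw$ for some constant $C$. Define the *defect* of a measure $\eta$ on $K$ by
$$\Delta(\eta):=\inf_{g\in\mathcal H}\eta(g).$$
Taking $W=0$ shows that $0\le\Delta\le2$ on $\mathcal D$. The second term of $g$ detects randomization, and the first detects mass that does not come from $\gamma$.

**Lemma 3.8.** Suppose that (1) holds, $\hat\eta=\gamma+\eta P$, $\eta(w)<\infty$ and $\Delta(\eta)=0$. Then $\eta$ is carried by the graph of a selector, and $\eta=\mu^f$ for every such selector $f$.

*Proof.* Write $\eta=\hat\eta\circ\psi$. For every $h$,
$$\int w(x)\iint|a-a'|\,\psi(da|x)\psi(da'|x)\,\hat\eta(dx)\le2\eta(w|a-h|).$$
So $\psi(\cdot|x)$ is a point mass for $\hat\eta$-a.e. $x$, which gives a selector $f$.

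Iterating the balance equation gives $\mu^f\le\eta$. The measure $\nu:=\eta-\mu^f$ satisfies $\hat\nu=\nu P$. If $0\le W\le Cw$, then $\nu(PW)=\nu(W)<\infty$. Therefore
$$\nu(w)=\nu(w+PW-W)\le\eta(|w+PW-W|).$$
Thus $\nu(w)\le\Delta(\eta)=0$, and $\nu=0$. □

**Proposition 3.9.** Suppose that (1) holds. For every $\mu\in\mathcal D$ and $\varepsilon>0$, there is a finite convex combination $\mu=\sum_it_i\mu^i$ with $\mu^i\in\mathcal D$ and $\sum_it_i\Delta(\mu^i)<\varepsilon$.

*Proof.* Let $\check\Delta(\mu)$ be the infimum of $\sum_it_i\Delta(\mu^i)$ over these decompositions. The function $\check\Delta$ is convex on $\mathcal D$, and $0\le\check\Delta\le\Delta\le2$. Fix $\mu=\hat\mu\circ\varphi\in\mathcal D$. We must show that $\check\Delta(\mu)=0$.

We take a supporting linear functional of $\check\Delta$ at $\mu$. We then find an occupation measure that nearly maximizes this functional and has small defect. The functional need not be continuous in any sense.

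*Step 1: a regret functional.* Let $(\mu_n)$ be a flow with sum $\mu$. Put
$$\tau_n:=\sum_{k\ge n}\mu_k,\qquad\Theta_j:=j\sum_{n<j}\tau_n,$$
$$\mathcal C:=\{\tau\in\mathcal O:\ \Theta_j=\tau+\tau^c\text{ for some }j\ge1\text{ and }\tau^c\in\mathcal O\}.$$
Since $\Theta_{j+1}-\Theta_j$ and $\Theta_{2j}-2\Theta_j$ lie in $\mathcal O$, the set $\mathcal C$ is a convex cone. It contains every $\tau_n$, and its elements are absolutely continuous with respect to $\mu$. It is also *hereditary*: if $\tau,\tau'\in\mathcal O$ and $\tau+\tau'\in\mathcal C$, then $\tau,\tau'\in\mathcal C$.

Consider the vector space
$$Z:=\{\tau'-\tau:\ \tau,\tau'\in\mathcal C,\ \partial\tau'=\partial\tau\}.$$
The measure $j^2\mu-\Theta_j=j\sum_{n<j}\sum_{k<n}\mu_k$ is a stopped flow from $j^2\gamma$ with exit measure $\partial\Theta_j$. Suppose that $\Theta_j=\tau+\tau^c$ and $\partial\tau'=\partial\tau$. Completing this stopped flow by $\tau'+\tau^c$ gives
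$$\mu+j^{-2}(\tau'-\tau)\in\mathcal D.\tag{5}$$
Here $j$ depends only on $\tau$.

It follows that for each $z\in Z$ we have $\mu+tz\in\mathcal D$ for all small $|t|$. The directional derivative of $\check\Delta$ at $\mu$ is therefore finite and sublinear on $Z$. By the Hahn–Banach theorem, there is a linear $L:Z\to\mathbb R$ with
$$\check\Delta(\mu+z)\ge\check\Delta(\mu)+L(z)\quad\text{whenever }z\in Z,\ \mu+z\in\mathcal D.\tag{6}$$
Define the *regret* of $\tau\in\mathcal C$ by
$$R(\tau):=\sup\{L(\tau'-\tau):\ \tau'\in\mathcal C,\ \partial\tau'=\partial\tau\}.$$
By (5) and (6), $0\le R(\tau)\le2j^2$. The regret has three further properties.

(R1) $R$ is additive on $\mathcal C$. This follows from Lemma 3.2(b) and heredity.

(R2) If $\rho\le\partial\tau$ for some $\tau\in\mathcal C$, then $\inf\{R(\tau'):\tau'\in\mathcal C\cap\mathcal O(\rho)\}=0$. Indeed, this set is nonempty by Lemma 3.2(b) and heredity, and on it $R(\tau'')=R(\tau')-L(\tau''-\tau')$.

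(R3) If $\mu'\in\mathcal C\cap\mathcal D$, then $\check\Delta(\mu)\le\Delta(\mu')+R(\mu')$. This follows from (6) and $L(\mu-\mu')\le R(\mu')$.

*Step 2: regret as a running cost.* Use the exhaustion
$$K_j:=\Big\{\sum_{n<j}\frac{d\mu_n}{d\mu}\ge\frac1j\Big\}.$$
If $m$ is tame, then $m+m'=j^2\sum_{n<j}\mu_n$ for some $j$ and some measure $m'$. By Lemma 3.2(b), we can write
$$j^2\sum_{n<j}\tau_{n+1}=\tau[m]+\tau[m'],\qquad\tau[m]\in\mathcal O(mP),\quad\tau[m']\in\mathcal O(m'P).$$
The measures $m+\tau[m]$ and $m'+\tau[m']$ lie in $\mathcal O$, and their sum is $j^2\sum_{n<j}\tau_n$. By heredity, $\tau[m]$ and $m+\tau[m]$ lie in $\mathcal C$. Put
$$r(m):=R(m+\tau[m])-R(\tau[m]).$$

Now let $\tau\in\mathcal O$ be such that $m+\tau\in\mathcal O$. The identity
$$(m+\tau)+\tau[m]=(m+\tau[m])+\tau$$
shows that $\tau\in\mathcal C$ if and only if $m+\tau\in\mathcal C$. In that case (R1) gives $R(m+\tau)=r(m)+R(\tau)$.

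Hence $r(m)$ does not depend on the choice of $\tau[m]$. Using the continuation $\tau[m_1]+\tau[m_2]$ for $m_1+m_2$ shows that $r$ is additive. Applying (R2) with $\rho=mP$ shows that $r\ge0$.

By Lemma 3.4, we can shrink the exhaustion so that $r(m)=m(p)$ for a Borel $p\ge0$. From now on, tameness refers to the smaller exhaustion. We have proved:

(R4) Let $m$ be tame and $\tau,\,m+\tau\in\mathcal O$. If one of $\tau$ and $m+\tau$ lies in $\mathcal C$, then both do, and $R(m+\tau)=m(p)+R(\tau)$.

Apply (R4) to the decompositions $\tau=m^k+(\tau-m^k)$ from Lemma 3.3, and let $k\to\infty$. This gives:

(R5) $\tau(p)\le R(\tau)$ for all $\tau\in\mathcal C$.

*Step 3: choice of $W$ and $h$.* Fix $\varepsilon\in(0,1)$. For $\lambda\ge1$, let $U_n^\lambda$ and $U^\lambda$ be given by Lemma 3.5 with $b=w-\lambda p$. By (1), these functions take values in $[0,1]$. The function $v(\lambda):=\gamma(U^\lambda)$ is bounded and nonincreasing. So we can fix $\lambda\ge1$ with $v(\lambda)-v(2\lambda)<\varepsilon$.

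For $\mu'\in\mathcal C\cap\mathcal D$, property (R5) allows us to apply (C2) to $\mu'$ with $u=U^\lambda$. We obtain
$$\mu'(w)\le v(\lambda)+\lambda\mu'(p)\le v(\lambda)+\lambda R(\mu').\tag{7}$$

Choose $N\ge1$ with $\gamma(U_N^{2\lambda})>v(2\lambda)-\varepsilon$, and put
$$W:=(U^{2\lambda}_N-\varepsilon)^+,\qquad G:=\{W>0\},\qquad e:=w+PW-W.$$
Then $w\ge1/N$ on $G$, and so $0\le W\le Nw$. Moreover,
$$\gamma(W)\ge v(\lambda)-3\varepsilon,\qquad e\ge-1,\qquad e(x,a)\ge w(x)\ \text{ for }x\notin G.\tag{8}$$

We have $PW\ge PU_N^{2\lambda}-\varepsilon(1-w)$. Together with $U_N^{2\lambda}\le TU_N^{2\lambda}$, this gives
$$\operatorname*{ess\,sup}_a\,(e-2\lambda p)(x,a)\ge\varepsilon w(x)>0\qquad(x\in G).$$
For $x\in G$, let $h(x)$ be the least multiple of $\varepsilon$ in $[0,1]$ for which the set
$$\Gamma(x):=\{a\in A(x):\ e(x,a)\ge2\lambda p(x,a),\ |a-h(x)|\le\varepsilon\}$$
has positive $\varphi(\cdot|x)$-probability. Put $h:=0$ off $G$. The function $h$ and the set $\Gamma:=\{(x,a):x\in G,\ a\in\Gamma(x)\}$ are Borel. For $x\in G$, let $\psi(\cdot|x)$ be $\varphi(\cdot|x)$ conditioned on $\Gamma(x)$.

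*Step 4: a policy that nearly always uses $\Gamma$ on $G$.* Let $\mathcal P$ be the set of tame stopped flows $m$ from $\gamma$ such that
$$m((G\times A)\setminus\Gamma)=0,\qquad m(p1_{G^c})<\varepsilon/\lambda.$$
This set contains $0$. By (4), $s:=\sup_{m\in\mathcal P}\hat m(G)\le N$. Choose $m\in\mathcal P$ with $\hat m(G)>s-\varepsilon/N$.

Its exit measure $\rho$ is at most $\gamma+mP=\partial(\mu+\tau[m])$. By (R2), there is $\tau\in\mathcal C\cap\mathcal O(\rho)$ with
$$m(p1_{G^c})+R(\tau)<\varepsilon/\lambda.\tag{9}$$
We claim that
$$\hat\tau(G)\le\varepsilon.\tag{10}$$

Let $\sigma_n$ be the kernels of a flow with sum $\tau$. Decompose this flow at the first entrance to $G$:
$$\rho_0:=\rho,\qquad\zeta_n:=\rho_n|_G,\qquad\xi_n:=(\rho_n|_{G^c})\circ\sigma_n,\qquad\rho_{n+1}:=\xi_nP.$$
Then $\tau$ is the sum of $\sum_n\xi_n$ and of one element of $\mathcal O(\zeta_n)$ for each $n$. Since $w\ge1/N$ on $G$, inequality (4) gives
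$$\hat\tau(G)\le N\sum_n\zeta_n(S).$$

For each $k$, the measures $\xi_n+\zeta_n\circ\psi$, $n<k$, form a stopped flow from $\rho$ that is absolutely continuous with respect to $\mu$. Let $m'$ be any of its tame approximations from Lemma 3.3. On $G\times A$, the measure $m'$ is carried by $\Gamma$. Also, $m'(p1_{G^c})\le\tau(p)\le R(\tau)$ by (R5).

By (9) and Lemma 3.2(c), $m+m'\in\mathcal P$. Hence $\hat m'(G)<\varepsilon/N$. Passing to the limit in the approximation and in $k$ gives $\sum_n\zeta_n(S)\le\varepsilon/N$. This proves (10).

*Step 5: the estimate.* Put $\mu':=m+\tau$. By Lemma 3.2(c) and (R4), $\mu'\in\mathcal C\cap\mathcal D$. By (R4), (9) and the definition of $\Gamma$,
$$\lambda R(\mu')\le\lambda m(p1_\Gamma)+\varepsilon\le\tfrac12\mu'(e^+)+\varepsilon.\tag{11}$$
The function $e$ is nonnegative on $\Gamma$ and off $G$. So (8) and (10) give $\mu'(e^-)\le\varepsilon$.

Since $\mu'(W)<\infty$, the balance equation gives $\mu'(e)=\mu'(w)-\gamma(W)$. By (7), (8) and (11),
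$$\mu'(e^+)\le\mu'(e)+\varepsilon\le\lambda R(\mu')+4\varepsilon\le\tfrac12\mu'(e^+)+5\varepsilon.$$
All terms are finite. Thus $\mu'(e^+)\le10\varepsilon$, $\mu'(|e|)\le11\varepsilon$ and $R(\mu')\le6\varepsilon$.

Finally, split $\mu'(w|a-h|)$ into three parts. The part off $G$ is at most $\mu'(e^+)\le10\varepsilon$, by (8). The part on $\Gamma$ is at most $\varepsilon\mu'(w)\le\varepsilon$. The rest is at most $\hat\tau(G)\le\varepsilon$.

Hence $\Delta(\mu')\le23\varepsilon$, and (R3) gives $\check\Delta(\mu)\le29\varepsilon$. Since $\varepsilon$ was arbitrary, $\check\Delta(\mu)=0$. □

**Theorem 3.10.** Suppose that Assumption 2.3 holds. For every $\pi\in\Pi$ there is a stationary lottery $(f_\theta)$ such that
$$\mu^\pi(E)=\int_0^1\mu^{f_\theta}(E)\,d\theta\qquad\text{for all }E\in\mathcal B(K).$$
In particular, this holds for every Borel state-dependent discount factor $\alpha:S\to[0,1)$.

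*Proof.* Write $\mu:=\mu^\pi=\hat\mu\circ\varphi$.

*Step 1: the case where (1) holds.* Apply Proposition 3.9 to $\mu$, then to each of its components, and so on. Represent the weights by lengths of subintervals of $[0,1]$. We obtain increasing finite σ-fields $\mathcal F_k$, a $\mathcal D$-valued martingale $(\eta_k)$ with $\eta_0=\mu$, and $\mathcal F_k$-measurable choices $g_k\in\mathcal H$ such that
$$\mathbb E\,\eta_k(g_k)\le2^{-k},\qquad k\ge1.$$
Here $\mathbb E$ is integration over $\theta\in[0,1]$.

Embed $K$ as a Borel subset of a compact metric space $\bar K$. The measures $w\eta_k$ have mass at most one. Apply bounded martingale convergence to a countable dense subset of $C(\bar K)$. This shows that $w\eta_k$ converges weakly almost surely. The limit is a random measure whose conditional expectation given $\mathcal F_k$ is $w\eta_k$.

In particular, the limit is almost surely carried by $K$. Write it as $w\eta$. Then $\eta(w)\le1$, and
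$$\mathbb E[\eta(g)\mid\mathcal F_k]=\eta_k(g)\quad\text{for all Borel }g\ge0.\tag{12}$$
By Lévy's upward theorem, $\eta_k(g)\to\eta(g)$ almost surely whenever $\mu(g)<\infty$.

Apply this to $g=w1_B$ and $g=P(w1_B)$, with $B$ in a countable algebra generating $\mathcal B(S)$. Both functions are $\mu$-integrable, by (3) and (4). Each $\eta_k$ satisfies the balance equation, so $\hat\eta=\gamma+\eta P$ almost surely.

By (12), $\mathbb E\sum_k\eta(g_k)<\infty$. Hence $\Delta(\eta)=0$ almost surely, and Lemma 3.8 applies to the value $\eta^\theta$ of $\eta$ for almost every $\theta$.

To choose the selectors measurably, disintegrate the finite measure $d\theta\,w(x)\eta^\theta(dx,da)$ over $(\theta,x)$. For almost every $\theta$, the resulting kernel disintegrates $\eta^\theta$, so it is a point mass $\hat\eta^\theta$-a.e. Let $f_\theta(x)$ be its atom wherever it is a point mass in $A(x)$, and use a fixed selector elsewhere. This is a stationary lottery, and $\eta^\theta=\mu^{f_\theta}$ for almost every $\theta$. Now (12) with $k=0$ proves the claim.

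*Step 2: reduction to (1).* Let $\ell$ be a probability measure equivalent to $\hat\mu$. Consider the convex set of densities $d\hat\mu'/d\ell$, where $\mu'\in\mathcal D$ and $\mu'\ll\mu$.

This set is bounded in $\ell$-probability. Otherwise it would contain densities $h_k$ with $\inf_k\ell(h_k>4^k)>0$. Then $\sum_{k\ge1}2^{-k}h_k$ would be infinite on a set of positive measure, contrary to Lemma 3.2(a) and Assumption 2.3.

A convex set of nonnegative random variables that is bounded in probability is bounded in $L^1$ under some equivalent probability with bounded density [3, Lemma 2.3]. So there is a Borel $w:S\to(0,1]$ such that $\mu'(w)$ is bounded over these $\mu'$.

Every tame stopped flow from $\gamma$ can be completed by $\varphi$ to such a $\mu'$. Lemma 3.5 with $b=w$ therefore gives $U$ with $\gamma(U)<\infty$ and $U\ge w+PU$ $\mu$-a.e. By (C3), $U$ is finite $\hat\mu$-a.e. After a change on a $\hat\mu$-null set, we have $0<U<\infty$ everywhere. By (3), the set $K^\circ:=\{U\ge w+PU\}$ still carries $\mu$. Define
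$$\tilde P(dy|x,a):=1_{K^\circ}(x,a)\,\frac{U(y)}{U(x)}\,P(dy|x,a),\qquad\tilde\gamma:=U\gamma.$$
Then $\tilde P1\le1-\min\{1,w/U\}$, so the new model satisfies (1). Its initial measure is finite, and normalizing it only rescales all flows.

Multiplication by $U$ is a bijection between the $P$-flows from $\gamma$ carried by $K^\circ$ and the $\tilde P$-flows from $\tilde\gamma$ carried by $K^\circ$. It preserves their kernels. By Step 1,
$$U\mu=\int_0^1\tilde\mu^{f_\theta}d\theta,$$
where $\tilde\mu^f$ denotes occupation measures in the new model. Almost every $\tilde\mu^{f_\theta}$ is carried by $K^\circ$, and hence equals $U\mu^{f_\theta}$. Dividing by $U$ completes the proof. □

### 3.4. The constrained optimality problem

Let $\mathbf F$ be the set of measures $\mu$ with σ-finite marginal that satisfy (C1)–(C3) and $\mu(c^l)\le d^l$ for all $l\in I$. Consider
$$\text{COP}':\quad\text{minimize }\mu(c^0)\text{ over }\mu\in\mathbf F.$$

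**Theorem 3.11.** Suppose that Assumption 2.3 holds.

(a) $\mathbf F$ is convex and is exactly the set of occupation measures of feasible policies. So COP and COP′ have the same value, and one is solvable if and only if the other is.

(b) Every policy has a stationary lottery with the same value of every criterion. If COP is solvable, it has an optimal stationary lottery.

(c) Let $I=\{1,\dots,q\}$, and let $\pi$ be feasible with $\mu^\pi(|c^l|)<\infty$ for $0\le l\le q$. Then some lottery over at most $q+1$ deterministic stationary policies is feasible and has objective value at most $V^0(\pi)$.

*Proof.* Parts (a) and (b) follow from Lemma 3.2(a) and Theorems 3.6 and 3.10.

For (c), put $V:=(V^0,\dots,V^q)$. Theorem 3.10 and Fubini's theorem give $V(\pi)=\int_0^1V(f_\theta)\,d\theta$. The mean of an integrable random vector in $\mathbb R^{q+1}$ lies in the convex hull of its values on any set of full measure. So $V(\pi)$ is a convex combination of finitely many vectors $V(f_i)$ with absolutely convergent costs.

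Now minimize $\sum_it_iV^0(f_i)$ over probability vectors $t$ that satisfy the $q$ constraints. A basic optimal solution of this finite linear program has at most $q+1$ positive coordinates. □

For $q=0$, compare van der Wal's theorem for countable spaces [18], in which the existence of an optimal policy implies the existence of a stationary one.

## 4. EXAMPLES

**Example 4.1 (condition (C2) is needed).** Let $S=\mathbb Z$, with a single action that moves $x$ to $x+1$. Let $\alpha(x)=1-4^{-|x|-1}$, and let $\gamma$ have full support. There is only one occupation measure $\mu$. It satisfies $\mu(1-\alpha)<1$, because $\prod_x\alpha(x)>0$.

The measure $\nu(x):=\prod_{y<x}\alpha(y)$ satisfies $\nu P=\nu$ and $\nu(1-\alpha)<1$. For small $t>0$, the phantom $\mu+t\nu$ therefore satisfies (C1), (C3) and the mass bound $(\mu+t\nu)(1-\alpha)\le1$.

The bounded function $u(x):=1_{\{x<0\}}/\nu(x)$ detects it. Indeed, $u-Pu$ vanishes except at $-1$, and $(\mu+t\nu)(u-Pu)=\gamma(u)+t$.

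**Example 4.2 (lotteries cannot be replaced by randomized stationary policies).** This is the phenomenon of [12] in the model of [19]. Let $S=\{0,1,\dots\}$, $A(0)=\{1\}$, and $A(x)=\{-1,1\}$ for $x\ge1$. Let $x_0=0$, $x_{n+1}=x_n+a_n$, and $w(x)=1-\alpha(x)=4^{-x-1}$.

For $k\ge1$, let $f_k$ choose $1$ below $k$ and $-1$ elsewhere. Put $\mu:=\sum_{k\ge1}2^{-k}\mu^{f_k}$. Each $f_k$ ends in a cycle, so $\mu(w)=1$. With $\beta_x:=\prod_{y<x}\alpha(y)$, we have for $x\ge1$
$$\mu(x,-1)=\frac{2^{-x}\beta_x}{1-\alpha(x-1)\alpha(x)},\qquad\mu(x,1)=2^{-x-1}\beta_x\Big(1+\frac1{1-\alpha(x)\alpha(x+1)}\Big).$$
Hence $\mu(x,1)/\mu(x,-1)\to2$.

The only stationary policy $\varphi$ that could generate $\mu$ is its disintegration, and $\varphi(1|x)\to2/3$. Under $\varphi$, $x_n/n\to1/3$ almost surely. So $\prod_n\alpha(x_n)>0$ almost surely, and
$$\mu^\varphi(w)=1-E^\varphi_\gamma\prod_n\alpha(x_n)<1.$$
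Thus no stationary policy generates $\mu$.

The countably many constraints $\mu^\pi(x,a)\le\mu(x,a)$ and $\mu^\pi(w)\ge1$ force $\mu^\pi=\mu$. They are met by a stationary lottery and by no randomized stationary policy.

**Example 4.3 (transience is needed in Theorem 3.10).** Take one state and two actions, with discount factors $1$ and $0$. The policy that uses the first action once and then the second has occupation measure $(1,1)$. The two deterministic stationary policies give $(\infty,0)$ and $(0,1)$. No mixture of these equals $(1,1)$.

## 5. CONCLUSION

We have characterized the occupation measures with σ-finite state marginal in an arbitrary Borel model with discount factor in $[0,1]$ (Theorem 3.6). In transient models, each occupation measure is generated by a single initial lottery over deterministic stationary policies (Theorem 3.10). For the model of [19], this gives an exact convex program and a sufficient class of policies for every measurable $\alpha:S\to[0,1)$ and any family of constraints. The results concern a fixed initial distribution. Attainment of the optimum still requires additional hypotheses, and occupation measures whose marginals are not σ-finite are not characterized here.
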